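# Sparsity Limits of Post-Orthogonalization in Coded QR Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checksum rows protect the $Q$-factor of a parallel QR decomposition but spoil its orthogonality. Nguyen, Weissburg and Jeong repair this with one sparse *post-orthogonalization* matrix. For $p$ data nodes and $f\le p/2$ failures per grid column, their matrix has $\Theta(f)$ nonzeros per row on average. We study the smallest possible average for blockwise real maximum-distance separable (MDS) checksums, when a single blockwise linear map must restore orthogonality exactly. If the map may read the checksum blocks, the optimum for $f\le p^{1-\varepsilon}$, with $\varepsilon>0$ fixed, is
$$\Theta\big(\min\{\sqrt f,\ \log f+\log p/\log\log p\}\big).$$
It is $O(\log p)$ for all $f\le p$, and it is bounded when $f$ is a constant fraction of $p$. For fixed $f$ and $p\to\infty$, it is $2\sqrt f+O(1)$. In the same limit, maps that read only the data blocks have optimum $f+2\sqrt f+O(1)$, and the original construction is asymptotically optimal among them exactly when $f\le2$.

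## 1. Introduction

Large parallel computations must survive the loss of processors. Algorithm-based fault tolerance and coded computing achieve this by attaching checksums that remain valid as the computation proceeds. The cost of such a scheme includes the work needed to turn the coded result into a usable one.

For QR decomposition, this last step is a real obstacle. After a matrix with checksum rows is factored, the data rows of its $Q$-factor do not form an orthogonal matrix [3]. Nguyen, Jeong and Grover [2], for one failure, and Nguyen, Weissburg and Jeong [1], for $f$ failures, designed MDS checksums for which one sparse matrix restores orthogonality. That matrix has $f$ dense rows and $f$ dense columns, so its cost per node is linear in $f$. This looks unavoidable, since every data block enters all $f$ checksums.

We show that linear growth can be avoided, and we find the correct order in most of the parameter range. All results concern exact post-orthogonalization by one linear map, with the same coefficients used throughout each block, as in [1]. Our contributions are the following.

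- **Lower bounds.** We prove three sparsity bounds that hold for every MDS checksum and every post-orthogonalization matrix (Section 4). No block pattern is assumed.
- **Constructions.** We build the code and the matrix together from networks of rotations (Section 5). The resulting matrices read the checksum blocks and have $O(\log p)$ nonzeros per row on average, for every $f\le p$. They match the lower bounds up to a constant factor for $f\le p^{1-\varepsilon}$. For example, at $f=\sqrt p$ the cost falls from $\Theta(\sqrt p)$ to the optimal $\Theta(\log p)$.
- **Constants for fixed $f$.** As $p\to\infty$, we determine the optimum to within one nonzero per row, both with and without access to the checksum blocks (Section 6). The answer is exact when $f=k^2$ or $f=k(k+1)$.

## 2. System Model and Problem Formulation

**Notations:** The weight of a vector is its number of nonzero entries, and $\operatorname{nnz}(M)$ is the same count for a matrix. We write $M_X$ for the columns of $M$ indexed by $X$, and $\mathbb R^X$ for the vectors supported on $X$. Norms are Euclidean. Logarithms are natural unless a base is shown, and $p\ge3$ wherever $\log\log p$ appears.

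**Computation of interest:** We solve a linear system with a nonsingular $n\times n$ matrix $A$ by QR decomposition, in exact arithmetic. The matrix is spread over a $p\times p$ grid in blocks of order $b=n/p$.

**Failure model:** In each grid column, up to $f$ known nodes may lose their data, where $1\le f\le p$. We put $N=p+f$.

**Checksums:** Only vertical checksums affect orthogonality, so we omit the horizontal ones. A generator $G\in\mathbb R^{f\times p}$ defines the code $\mathcal C=\{(x,Gx):x\in\mathbb R^p\}\subset\mathbb R^N$. We require $\mathcal C$ to be MDS, meaning that every nonzero codeword has weight greater than $f$. Equivalently, every square submatrix of $G$ is nonsingular. The coded factorization is
$$\begin{bmatrix}A\\(G\otimes I_b)A\end{bmatrix}=\widetilde QR,$$
where the columns of $\widetilde Q$ form an orthonormal basis of $\mathcal C\otimes\mathbb R^b$.

**Post-orthogonalization:** A matrix $T\in\mathbb R^{p\times N}$ is a *post-orthogonalization matrix* if $Q'=(T\otimes I_b)\widetilde Q$ is orthogonal. This holds exactly when
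$$\|Tx\|=\|x\|\qquad\text{for all }x\in\mathcal C.\tag{2.1}$$
In that case $G_0=T\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]$ satisfies
$$G_0^\top G_0=I+G^\top G.\tag{2.2}$$
Hence $G_0$ is invertible, and $(G_0\otimes I_b)A=Q'R$ is a QR decomposition for an equivalent linear system. We call $T$ *systematic* if it reads no checksum block, that is, if $T=[\,G_0\ \ 0\,]$.

### 2.1. Problem Statement

Let $\tau(p,f)$ be the minimum of $\operatorname{nnz}(T)/p$ over all MDS codes and all $T$ satisfying (2.1). Let $\sigma(p,f)$ be the minimum over systematic $T$. Our aim is to determine these quantities.

For $f\le p/2$, the scheme of [1] takes a random $f\times(p-f)$ matrix $V$ and sets
$$G=\begin{bmatrix}-\tfrac12VV^\top&V\end{bmatrix},\qquad G_0=\begin{bmatrix}I-\tfrac12VV^\top&V\\V^\top&-I\end{bmatrix}.$$
This gives $\sigma\le2f+1-f(f+1)/p$. The first $f$ output blocks can also be formed directly from the stored checksums, which gives $\tau\le f+1-f(f-1)/p$. Thus the scheme costs $\Theta(f)$ even with access to the checksum blocks. Table 1 compares it with our results.

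| Quantity | Range | Scheme of [1] | Optimum (this work) |
|---|---|---|---|
| $\sigma$ | $f$ fixed, $p\to\infty$ | $2f+1$ | $f+2\sqrt f+O(1)$ |
| $\tau$ | $f$ fixed, $p\to\infty$ | $f+1$ | $2\sqrt f+O(1)$ |
| $\tau$ | $f\le p^{1-\varepsilon}$ | $\Theta(f)$ | $\Theta(\min\{\sqrt f,\ \log f+\frac{\log p}{\log\log p}\})$ |
| $\tau$ | $\sqrt p\le f\le p/2$ | $\Theta(f)$ | $\Omega(\log\frac{2p}f)$ and $O(\log^2\frac{2p}f)$ |

*Table 1. Average number of nonzeros per row.*

## 3. Preliminaries and Related Work

### 3.1. Combinatorial tools

Besides the matching theorems of Hall and König, we use two classical results.

**Theorem 3.1** (Rado's theorem, defect form [4]). *Let $A_1,\dots,A_m$ be finite sets of vectors and let $0\le h\le m$. Suppose that $\bigcup_{i\in Y}A_i$ has rank at least $|Y|-h$ for every index set $Y$. Then some $m-h$ of the sets have linearly independent representatives.*

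A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *kernel*. The parts outside the kernel are the *petals*. Repeated sets are allowed.

**Theorem 3.2** (Erdős and Rado [5]). *A family of sets of size at most $s$ that contains no sunflower with $m$ members has size bounded in terms of $s$ and $m$.*

We also use *genericity*. On a product of Euclidean spaces and groups $SO(k)$, a polynomial that is not identically zero is nonzero almost everywhere. Finitely many such polynomials are therefore simultaneously nonzero at almost every point.

### 3.2. Rows of a post-orthogonalization matrix

Let $T$ satisfy (2.1). Write $t_i$ for its rows, and $y_i$ for the projection of $t_i$ onto the $f$-dimensional space $\mathcal C^\perp$.

**Lemma 3.3.** *The matrix $Z=TT^\top-I$ is the Gram matrix of the $y_i$, so it is positive semidefinite of rank at most $f$. The map $T^\top$ is injective. If $\|T^\top z\|=\|z\|$, then $T^\top z\in\mathcal C$.*

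*Proof.* Let the columns of $E$ be an orthonormal basis of $\mathcal C$, and put $\Pi=EE^\top$. The square matrix $TE$ is orthogonal, so $T\Pi T^\top=I$. Hence $Z=T(I-\Pi)T^\top$ and $\|T^\top z\|^2=\|z\|^2+\|(I-\Pi)T^\top z\|^2$. ∎

In particular, $\tau\ge1$.

### 3.3. Related work

The closest work is [1, 2], where the identity (2.2) originates. We know of no sparser scheme and no earlier lower bound for this problem.

Sparse orthogonal matrices were studied by Beasley, Brualdi and Shader [6] and by Cheon and Shader [7]. Our trees of rotations have the Haar wavelet pattern used in [7].

Turning a well-connected network into a code by choosing generic coefficients is standard in network coding [8]. Drucker and Li [9] apply it to MDS codes and superconcentrators. Treating each set size with its own random graph follows the depth-two constructions of Radhakrishnan and Ta-Shma [10] and Gál et al. [11]. These works impose no isometry condition.

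Choosing a degree threshold by averaging over scales comes from superconcentrator lower bounds [12]. Theorem 4.1 reduces our problem to one about sparse parity-check matrices, a subject treated in [13, 14].

### 3.4. Overview of the approach

By Lemma 3.3, the rows of $T$ are orthonormal up to a correction of rank $f$. If $T$ is too sparse, this correction vanishes on some combination of rows with small support. That combination is a codeword of weight at most $f$, which an MDS code cannot contain.

For the constructions, we choose $T$ first. We arrange that $\|Tx\|^2-\|x\|^2$ is a quadratic form of signature $(f,f)$, and take as the code a generic maximal subspace on which this form vanishes. The MDS property then follows from a routing condition.

## 4. Lower Bounds for Post-Orthogonalization

The first bound is the important one when $p$ is much larger than $f$.

**Theorem 4.1.** *Let $s=\lfloor2\tau(p,f)\rfloor$. Then $4s^2>f$ or $(2s^2)^s\ge p/(4f)$.*

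The second is stronger when $f$ is a fixed power of $p$.

**Theorem 4.2.** *For all $1\le f\le p$,*
$$\tau(p,f)\ge\frac1{14}\log\frac{\min\{f,\,p/f\}}{49}.$$

For the third, define
$$s_-(f)=\big\lfloor\sqrt{4f+1}\big\rfloor,\qquad s_+(f)=\min_{r=1,2,\dots}\Big(r+\frac fr\Big).$$

**Theorem 4.3.** *Fix $f$. In any post-orthogonalization matrix for an MDS code, the number of rows of weight less than $s_-(f)$ is bounded in terms of $f$ alone. Moreover, $\liminf_{p\to\infty}\sigma(p,f)\ge f+s_-(f)$.*

The proofs are in Appendices B.1–B.3.

## 5. Checksum Generation with Sparse Post-Orthogonalization

### 5.1. From switching networks to codes

A *switching network* on a set of wires is a sequence of subsets of the wires, called *switches*. A *setting* chooses a permutation within each switch. The composition $\pi$ of these permutations carries inputs to outputs.

**Definition 5.1.** Let $0\le h<f$. An *$h$-network* consists of a switching network on $p+h$ wires and a bipartite graph between its outputs and $f+h$ *terminals*. The graph matches $2h$ *private* outputs to $2h$ *private* terminals, and these vertices have no other edges.

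The *cost* is the number of edges plus the number of pairs $(i,j)$ with $\pi(i)=j$ for some setting. Let $\Gamma(Y)$ denote the outputs adjacent to a terminal set $Y$. The network is *good* if, for every set $X$ of $f$ inputs and every $Y$, some setting satisfies
$$|\pi(X)\cap\Gamma(Y)|\ge|Y|-h.\tag{5.1}$$

The setting may depend on both $X$ and $Y$. If $\pi(X)$ can be matched to $f$ distinct terminals, then (5.1) holds for every $Y$.

**Theorem 5.2.** *A good $h$-network yields an MDS code and a post-orthogonalization matrix $T$ for which $\operatorname{nnz}(T)$ is at most the cost of the network.*

The proof is in Appendix B.4, and Appendix A gives an example.

### 5.2. Three networks

Put $B=p/f$. The first network is suited to small $f$.

**Construction 1.** Take $h=0$ and a positive integer $r$. Form $\lfloor p/r\rfloor$ disjoint switches of size $r$. In each switch, label the wires by the residues modulo $r$. Join the output labeled $a$ to the terminals in $\{1,\dots,f\}$ congruent to $a$. Join each leftover output to all terminals.

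The other two networks use the following operations.

- A *random layer* is a partition of the wires into switches of prescribed sizes, relabeled by a uniformly random permutation.
- To *merge* two groups of wires, each with a designated *top* wire, place a switch on the two top wires. Then designate one of them as the top of the union.

Through successive merges, a path can be steered from the top of any constituent group to the top of the union. Each merge lets that path reach at most one additional wire.

**Construction 2** (for large $p$ and $B\ge\log^4p$). Take $h=0$ and
$$s=\lceil\sqrt{\log p}\,\rceil,\qquad w=\lceil4\log p/\log s\rceil,\qquad d=\lceil\log_2f\rceil.$$
The first layer is random, with switch sizes between 6 and 11. The second layer is a fixed partition into switches with sizes in $[s,2s)$. These are the groups of level 0, with arbitrary top wires.

For $\ell=1,\dots,d$, form level $\ell$ by merging the groups of level $\ell-1$ in pairs, leaving at most one unchanged. Let $E_\ell$ be the set of top wires at level $\ell$. Add three kinds of edges:

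1. Each output chooses $w$ terminals independently and uniformly.
2. Each output in $E_d$ is joined to all terminals.
3. For each power of two $k$ with $2\le k\le f$, let $\ell(k)$ be the largest $\ell\in\{0,\dots,d\}$ with $2s2^\ell k\le p/\sqrt B$. If $\ell(k)<d$, add a sparsest graph that has an edge between any $\lceil k/4\rceil$ outputs of $E_{\ell(k)}$ and any $\lceil k/4\rceil$ terminals.

The level $\ell(k)$ exists because $2s\le\sqrt B$. When $f$ is close to $p$, private terminals allow much shallower trees.

**Construction 3** (for $f\ge100$). Take $h=\lfloor f/100\rfloor$ and $r=\lceil15\log(8eB)\rceil$, which is at most $p$. The first layer is random, with switch sizes in $[r,2r)$.

Next fix a partition of the wires into $2h$ groups whose sizes differ by at most one. Build each group from singletons by a balanced binary tree of merges. The $2h$ top wires are the private outputs. Every other output chooses $\lceil C\log(2B)\rceil$ nonprivate terminals independently and uniformly, where $C$ is a large absolute constant.

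**Theorem 5.3.** *Let $1\le f\le p$. The following hold, with absolute implied constants.*

1. *$\tau(p,f)\le r+f/r+(r-1)(f+1)/p$ for every positive integer $r$. In particular, $\tau(p,f)\le4\sqrt f+1$.*
2. *$\tau(p,f)=O(\log f+\log p/\log\log p)$.*
3. *$\tau(p,f)=O(\log^2(2p/f))$.*

The proof is in Appendix B.5.

### 5.3. Systematic post-orthogonalization

Any scheme can be made systematic at the price of $f$ dense rows.

**Lemma 5.4.** *If $p\ge2f$, then $\sigma(p,f)\le f+\tau(p-f,f)$.*

The proof is in Appendix B.6.

## 6. Overhead Analysis of Post-Orthogonalization

Applying $T\otimes I_b$ directly takes $\operatorname{nnz}(T)b^2$ multiplications and at most $\operatorname{nnz}(T)$ block deliveries per grid column. Thus $\tau$ measures the average work per node, in units of one block.

**Theorem 6.1.** *Fix $\varepsilon\in(0,1)$. For $1\le f\le p^{1-\varepsilon}$,*
$$\tau(p,f)=\Theta\Big(\min\Big\{\sqrt f,\ \log f+\frac{\log p}{\log\log p}\Big\}\Big),$$
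*with constants depending only on $\varepsilon$. For $\sqrt p\le f\le p$, the value $\tau(p,f)$ is $\Omega(\log(2p/f))$ and $O(\log^2(2p/f))$. Finally, $\max_{f\le p}\tau(p,f)=\Theta(\log p)$.*

*Proof.* All upper bounds come from Theorem 5.3. Suppose that $f\le p^{1-\varepsilon}$, and recall that $\tau\ge1$. Since $p/f\ge p^\varepsilon$, Theorem 4.1 gives $\tau=\Omega(\min\{\sqrt f,\log p/\log\log p\})$. Since $\min\{f,p/f\}\ge f^\varepsilon$, Theorem 4.2 gives $\tau=\Omega(\log f)$. Adding these proves the first claim. The other lower bounds follow from Theorem 4.2, the last one with $f=\lceil\sqrt p\rceil$. ∎

**Theorem 6.2.** *Fix $f$. As $p\to\infty$, all limit points of $\tau(p,f)$ and of $\sigma(p,f)-f$ lie in $[s_-(f),s_+(f)]$. This interval has length less than 1. It is the single point $2k$ for $f=k^2$, and $2k+1$ for $f=k(k+1)$. The value $2f+1$ achieved in [1] is the limit of $\sigma(p,f)$ if and only if $f\le2$.*

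*Proof.* The inclusion follows from Theorem 4.3, Theorem 5.3(1) and Lemma 5.4.

The square $(s_-+1)^2$ exceeds $4f+1$, so it is at least $4f+4$. For $r=\lceil(s_-+1)/2\rceil$ we get $r(s_-+1-r)>f$, and hence $r+f/r<s_-+1$.

Taking $r=k$ gives the exact values, which cover $f=1,2$. For $f\ge3$, we have $s_+\le2+f/2<f+1$. ∎

## 7. Conclusion and Discussion

With access to the checksum blocks, the average cost per node of post-orthogonalization need not grow linearly with the number of failures. It grows like $\sqrt f$ at first, is logarithmic when $f=p^c$ with $0<c<1$, and is bounded again when $f$ is proportional to $p$.

For $f=p^{1-o(1)}$ with $p/f\to\infty$, we have not determined the order. For systematic matrices, our bounds are sharp only in the limit $p\to\infty$ with $f$ fixed.

The results concern the post-orthogonalization step alone. They do not reduce the cost of encoding or of factoring the extra rows. The lower bounds do not cover products of several sparse maps, coefficients that vary within a block, approximate orthogonality, or changes to the inner product used by the QR routine. We have not analyzed the conditioning of recovery, and the constants in Constructions 2 and 3 are large. Construction 1 is the natural candidate for implementation.

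## Appendix A. Example for Construction 1

Let $f=4$ and $r=2$, and let $p\ge4$ be even. Take $M$ block diagonal, with generic $2\times2$ rotations as blocks. Take $W\in\mathbb R^{p\times4}$ generic, subject to its odd rows being supported on $\{1,3\}$ and its even rows on $\{2,4\}$. For a generic skew-symmetric $K$, put
$$T=[\,M\ \ W\,],\qquad G=2(I-W^\top W+K)^{-1}W^\top M.$$
If $y=Gx$, then
$$\|Mx+Wy\|^2=\|x\|^2+y^\top(I-W^\top W+K)y+\|Wy\|^2=\|x\|^2+\|y\|^2.$$
This is the MDS code of Appendix B.4, with $K=(I+U)^{-1}(U-I)$. Every row of $T$ has four nonzeros. By Theorem 4.3, any scheme for $f=4$ has only a bounded number of rows with fewer.

## Appendix B. Omitted Proofs

### B.1. Proof of Theorem 4.1

We may assume that $4s^2\le f$ and $p\ge4f$. Let $T$ attain $\tau(p,f)$. At least $p/2$ of its rows have weight at most $s$.

Among these rows, choose a set $L_0$ of at most $f$ whose projections $y_j$ span the projections of all of them. Let $L$ index the remaining ones, so that $|L|\ge p/4$. Let $J$ be the union of the supports of the rows in $L_0$, so that $|J|\le sf$. Put $k=\lfloor f/s\rfloor$.

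We claim that any $k$ of the restrictions $t_i|_J$, $i\in L$, are independent. Otherwise, some $z\ne0$ supported on $k$ indices of $L$ makes $T^\top z$ vanish on $J$. Since $L$ and $L_0$ are disjoint, Lemma 3.3 gives
$$\Big\langle\sum_iz_iy_i,\ y_j\Big\rangle=\langle T^\top z,t_j\rangle=0\qquad(j\in L_0).$$
The vector $\sum_iz_iy_i$ lies in the span of these $y_j$, so it is zero. Thus $T^\top z$ is a nonzero codeword of weight at most $ks\le f$, a contradiction.

Pad $J$ with dummy elements to size $sf$, and choose a uniformly random subset of size $k-1$. By the claim, it contains $\operatorname{supp}(t_i)\cap J$ for at most $k-1$ indices $i\in L$. It contains each such set with probability at least
$$\Big(\frac{k-s}{sf}\Big)^s\ge(2s^2)^{-s},$$
because $k-s\ge f/s-2s\ge f/(2s)$. Taking expectations gives $(p/4)(2s^2)^{-s}\le f$. ∎

### B.2. Proof of Theorem 4.2

Put $\Lambda=\min\{f,p/f\}$, and suppose that $\tau<\frac1{14}\log(\Lambda/49)$. Let $r_i$ be the row weights of an optimal $T$.

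*Choosing a threshold.* The function $F(\theta)=\sum_i\min\{r_i^2/\theta,\theta\}$ satisfies
$$\int_0^\infty F(\theta)\,\frac{d\theta}\theta=2\sum_ir_i<\frac p7\log\frac\Lambda{49}.$$
Hence $F(\theta)\le p/7$ for some $\theta\in[7,\Lambda/7]$. Delete the rows of weight greater than $\theta$, and call the remaining matrix $S$. The number $m$ of deleted rows is at most $p/(7\theta)$, and the remaining rows satisfy $\sum r_i^2\le\theta p/7$.

Put $\Psi=S^\top S-I_N$. By Lemma 3.3, $SS^\top-I$ is positive semidefinite of rank at most $f$. So $\Psi$ has at most $f$ positive eigenvalues and exactly $f+m$ negative ones. Using $7\le\theta\le p/(7f)$ and $N\le2p$, we obtain
$$\operatorname{rank}\Psi\le2f+m\le\frac{3p}{7\theta},\qquad\operatorname{nnz}(\Psi)\le\frac{\theta p}7+N\le\frac{3\theta p}7.\tag{B.1}$$

*Finding a zero principal submatrix.* Discard the indices whose columns in $\Psi$ have weight greater than $\theta$. There are at most $3p/7$ of them.

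The column space of the remaining principal submatrix is spanned by at most $3p/(7\theta)$ columns, each of weight at most $\theta$. That submatrix therefore has at most $3p/7$ nonzero rows. Discard those indices too. We are left with a set $X$ such that $|X|\ge f+p/7$ and $x^\top\Psi x=0$ on $\mathbb R^X$.

*Counting nonzeros.* Write $\Psi=\Psi_+-\Psi_-$ for the positive and negative parts. If $x\in\mathbb R^X$ and $\Psi_+x=0$, then $x^\top\Psi_-x=0$, so $\Psi x=0$. Hence $\operatorname{rank}\Psi_X\le f$.

If $\Psi x=0$, then $z=Sx$ satisfies $S^\top z=x$ and $\|z\|=\|x\|$. Padding $z$ with zeros and applying Lemma 3.3 gives $x\in\mathcal C$. Thus any $f$ columns of $\Psi$ are independent.

It follows that $\Psi_X$ has rank exactly $f$, and any $f$ of its columns span the others. So it has at least $f$ nonzero rows, and each of them has at most $f-1$ zeros. This gives $\operatorname{nnz}(\Psi)>fp/7$. But (B.1) and $\theta\le f/7$ give $\operatorname{nnz}(\Psi)\le3fp/49$, a contradiction. ∎

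### B.3. Proof of Theorem 4.3

Write $s=s_-(f)$.

*Rows.* Suppose that the supports of $f+2s$ rows of weight less than $s$ form a sunflower. Let its kernel have size $w<s$, and let $P$ be the restriction of these rows to the kernel.

The Gram matrix of the rows is $PP^\top+D$, where $D$ is diagonal and holds the squared norms on the petals. By Lemma 3.3, $\operatorname{rank}(D-I)\le f+w$. So at least $2s-w\ge w+1$ of the rows have norm exactly 1 on their petals.

Choose $z\ne0$, supported on $w+1$ such rows, with $P^\top z=0$. Then $T^\top z$ is supported on their petals and has norm $\|z\|$. By Lemma 3.3, it is a nonzero codeword of weight at most
$$(w+1)(s-1-w)\le\lfloor s^2/4\rfloor\le f.$$
This is impossible, and Theorem 3.2 proves the first assertion.

*Systematic matrices.* Let $G_0$ satisfy (2.2). Since $s\le f+1$, we may assume that $\operatorname{nnz}(G_0)\le(2f+1)p$. Fix $m\ge2f$, put $\delta=(2f+1)/m$, and call a row *heavy* if its weight is at least $m$. There are at most $\delta p$ heavy rows, and at most $\delta p$ columns of weight greater than $m$.

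Suppose that $m$ column supports form a sunflower. Choose disjoint sets $X,Y$ of $f$ of these columns. By (2.2),
$$(G_0)_X^\top(G_0)_Y=G_X^\top G_Y,$$
and the right side is nonsingular. Only kernel rows contribute to the left side. So the kernel has at least $f$ rows, and all of them are heavy.

By Theorem 3.2, all but $\delta p+O_m(1)$ columns therefore have at least $f$ nonzeros in heavy rows. By the first assertion, all but $O_f(1)$ of the other rows have weight at least $s$. These counts involve disjoint entries, so
$$\operatorname{nnz}(G_0)\ge(f+s)(1-\delta)p-O_{f,m}(1).$$
Let $p\to\infty$ and then $m\to\infty$. ∎

### B.4. Proof of Theorem 5.2

We begin with a lemma on rotations.

**Lemma B.1.** *Let $P_1,P_2\in\mathbb R^{f\times f}$ have no common nonzero null vector, and suppose that $P_1^\top P_1\ne P_2^\top P_2$. Then $P_1-UP_2$ is nonsingular for some $U\in SO(f)$.*

*Proof.* The sum of the two Gram matrices is positive definite, so one invertible $L$ diagonalizes both by congruence. Thus $P_iL=U_iD_i$, with $U_i$ orthogonal and $D_i$ nonnegative diagonal. The matrix $D_1+D_2$ is nonsingular, and $D_1,D_2$ differ at some position $j$.

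Take $U=U_1\Sigma U_2^\top$, where $\Sigma$ is diagonal with entries $-1$ away from position $j$. Choose $\Sigma_{jj}=\pm1$ so that $\det U=1$. Then $(P_1-UP_2)L=U_1(D_1-\Sigma D_2)$ is nonsingular. ∎

*Step 1: generic rotations.* Replace each switch of size $k$ by a matrix in $SO(k)$, and let $M$ be the product. Then $M$ is orthogonal, and $M_{ji}=0$ unless some setting sends $i$ to $j$.

Every setting is realized, up to signs, by signed permutation matrices of determinant 1. By genericity, we can therefore choose $M$ so that its minor on columns $X'$ and rows $\pi(X')$ is nonzero, for every input set $X'$ and every setting.

Fix a set $X$ of $f$ inputs. By (5.1), the rows of $M_X$ indexed by $\Gamma(Y)$ have rank at least $|Y|-h$ for every $Y$. By Theorem 3.1, some $f$ terminals have adjacent outputs whose rows in $M_X$ are independent.

Hence some terminal-by-output matrix $\Delta$, supported on the edges, makes $\Delta M_X$ injective. A generic $\Delta$ does so for all $X$ at once. Rescale its rows so that the private entries equal 1 and no nonprivate row has norm 1.

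After reordering outputs and terminals, write $Mx=(u,v_1,v_2)$, where $v_1,v_2\in\mathbb R^h$ are the private outputs. Then $\Delta Mx=(W^\top u,v_1,v_2)$ for a $(p-h)\times(f-h)$ matrix $W$. We have shown that
$$x\mapsto(W^\top u,v_1,v_2)\ \text{ is injective on }\mathbb R^X\text{ whenever }|X|\le f.\tag{B.2}$$

*Step 2: the matrix $T$.* For $(x,y)\in\mathbb R^{p+h}\times\mathbb R^{f-h}=\mathbb R^N$ and a parameter $\lambda>0$, set
$$T(x,y)=\big(u+Wy,\ \sqrt{1+\lambda^2}\,v_1\big)\in\mathbb R^p.$$
Then $\operatorname{nnz}(T)\le\operatorname{nnz}(M)+\operatorname{nnz}(W)$, which is at most the cost. Expanding the squares gives
$$\|T(x,y)\|^2-\|(x,y)\|^2=\xi^\top\eta,$$
where $\xi,\eta\in\mathbb R^f$ are defined by
$$\xi=(y,\ \lambda v_1+v_2),\qquad\eta=\big(2W^\top u+(W^\top W-I)y,\ \lambda v_1-v_2\big).$$

*Step 3: the code.* For $U\in SO(f)$, let $H_U$ be the $f\times N$ matrix of the map $(x,y)\mapsto(\xi+\eta)-U(\xi-\eta)$. On its kernel we have $\|\xi+\eta\|=\|\xi-\eta\|$, so $\xi^\top\eta=0$ and $T$ is isometric there.

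It remains to choose $U$ so that any $f$ columns of $H_U$ are independent. Fix a set $X$ of $f$ of the $N$ coordinates. If $\xi=\eta=0$, then $y$, $v_1$, $v_2$ and $W^\top u$ all vanish. By (B.2), the map $(\xi,\eta)$ is therefore injective on $\mathbb R^X$. There are three cases.

1. The set $X$ contains a coordinate of $y$. On the corresponding unit vector, $\xi^\top\eta\ne0$, because no column of $W$ has norm 1.
2. The set $X$ contains only coordinates of $x$, and $h\ge1$. Some nonzero vector of $\mathbb R^X$ has $W^\top u=0$, and for it $(v_1,v_2)\ne0$ by (B.2). Then $\xi^\top\eta=\lambda^2\|v_1\|^2-\|v_2\|^2$ vanishes for at most one $\lambda>0$. We choose $\lambda$ to avoid these values for all $X$.
3. The set $X$ contains only coordinates of $x$, and $h=0$. Then $\xi=0$ on $\mathbb R^X$, and $U=I$ gives the injective map $2\eta$.

In the first two cases, Lemma B.1 applies to the restrictions of $\xi+\eta$ and $\xi-\eta$ to $\mathbb R^X$. So in every case $\det(H_U)_X$ is not identically zero on $SO(f)$.

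A generic $U$ works for all $X$. The kernel of $H_U$ is then an MDS code of dimension $p$. It has the form $\{(x,Gx)\}$ because the last $f$ columns of $H_U$ are independent. ∎

### B.5. Proof of Theorem 5.3

By Theorem 5.2, it suffices to show that the networks are good and to bound their costs. We prove part 3 before part 2, which uses it.

#### B.5.1. Part 1

In Construction 1, number the inputs of $X$ from 1 to $f$ so that inputs of the same switch receive consecutive numbers. Send input number $i$ to the output labeled $i\bmod r$ in its switch. Leftover inputs stay on their wires.

There are no collisions, and the output of input number $i$ is adjacent to terminal $i$. So the network is good. Its cost is at most $(p/r)(r^2+f)+(r-1)(f+1)$. Taking $r=\lceil\sqrt f\rceil$ gives the bound $4\sqrt f+1$. ∎

#### B.5.2. Part 3

For $f<100$, use part 1. Otherwise use Construction 3, and put $\nu=p+h\le2p$ and $g=f-h$. Since $h\ge f/200$, the trees have depth $O(\log2B)$. Each input reaches $O(r\log2B)$ outputs, so the cost is $O(p\log^22B)$.

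*The random layer.* Put $k=\lceil f/(4r)\rceil$. We claim that, with positive probability, no $k$ first-layer switches lie in a union of fewer than $3h/2$ groups.

Each group has at least $\nu/(4h)$ wires, so such a union misses at least $\nu/8$ wires. There are at most $(e\nu/(rk))^k\le(8eB)^k$ choices of switches. As $f\le4rk$, the failure probability is at most
$$(8eB)^k\,2^{2h}\,(7/8)^{rk}\le e^{(0.067+0.056-0.133)rk}<1.$$

*The random edges.* Let $w$ be the number of choices per output. We claim that, with positive probability, any set of at most $\frac{399}{400}g$ nonprivate outputs can be matched to terminals.

For $j\le\frac{399}{400}g$, Hall's condition fails for some set of size $j$ with probability at most
$$\binom\nu j\binom gj\Big(\frac jg\Big)^{wj}\le\Big[e^2\,\frac\nu g\Big(\frac{399}{400}\Big)^{w-2}\Big]^j\le3^{-j},$$
provided $C$ is large enough. These bounds sum to less than 1. Fix a layer and edges satisfying both claims.

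*Routing.* Join each input of $X$ to the groups met by its first-layer switch. This graph has a matching of size at least $3h/2$. Otherwise, König's theorem gives a vertex cover of size less than $3h/2$. More than $f/2$ inputs would then have all their neighbors among fewer than $3h/2$ groups. These inputs occupy at least $k$ switches, contradicting the first claim.

Steer the matched inputs to the tops of their groups. At most $f-3h/2=g-h/2\le\frac{399}{400}g$ inputs of $X$ end at nonprivate outputs. By the second claim, all of $\pi(X)$ can be matched to terminals. ∎

#### B.5.3. Part 2

For bounded $p$, use part 1. If $B<\log^4p$, part 3 gives $O((\log\log p)^2)$, which suffices. Otherwise use Construction 2, with $p$ sufficiently large.

*Cost.* Each input reaches at most $11(2s+d)$ outputs. There are at most $wp$ edges of the first kind. Since $|E_\ell|\le p/(s2^\ell)+1$, there are at most $2p$ edges of the second kind.

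For the third kind, the maximality of $\ell(k)<d$ gives $|E_{\ell(k)}|\le5k\sqrt B$. Put $a=\lceil k/4\rceil$, and include each possible edge independently with probability $\min\{1,3\log p/a\}$. The required property fails with probability at most $p^{2a}e^{-3a\log p}\le1/p$. The expected number of edges is at most $60p\log p/\sqrt B\le60p/\log p$.

By Markov's inequality, a suitable graph with at most $120p/\log p$ edges exists. Summing over $k$ gives $O(p)$ edges. The total cost is therefore $O(p(s+d+w))$, as required.

It remains to verify (5.1). It is trivial when $Y$ is empty. It also holds when $Y$ contains all terminals, since every output has an edge.

*Small terminal sets.* Put $t=\lceil f/24\rceil$. We claim that, with probability $1-o(1)$, the following holds for every power of two $k$ with $2\le k\le t$: no $t$ first-layer switches lie in a union of fewer than $k$ groups of level $\ell(k)$.

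Such a union has at most $p/\sqrt B$ wires, so it contains $t$ given switches with probability at most $B^{-3t}$. There are at most $(ep/t)^{2t}\le(24eB)^{2t}$ choices of switches and groups. The failure probability for each $k$ is thus at most $((24e)^2/B)^t$. There are at most $\log_2p$ values of $k$, which proves the claim.

Now let $1\le|Y|<f/100$. Choose a power of two $k$ with $2|Y|\le k<4|Y|$, so that $k<f/24$. The set $X$ meets more than $f/12$ first-layer switches. Join each of them to the groups of level $\ell(k)$ that it meets.

A vertex cover of size less than $k$ would leave at least $t$ of these switches inside fewer than $k$ groups. By the claim and König's theorem, there is a matching of size $k$. We can therefore steer $k$ inputs of $X$ to distinct wires of $E_{\ell(k)}$ and keep them there.

If $\ell(k)=d$, all these outputs are adjacent to $Y$. Otherwise, since $|Y|\ge\lceil k/4\rceil$, fewer than $\lceil k/4\rceil$ of them are not adjacent to $Y$. In both cases at least $k-|Y|\ge|Y|$ of them lie in $\Gamma(Y)$.

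*Large terminal sets.* Let $|Y|=(1-q)f$ with $0<q\le0.99$. Let $s_j$ be the size of the $j$th second-layer switch. Let $a_j$ count its wires whose $w$ random choices all miss $Y$. The $a_j$ are independent binomial variables with parameters $s_j$ and $q^w$.

Put $D_j=\max\{0,\,a_j-qs_j/2\}$. We claim that, with probability $1-o(1)$, every such $Y$ satisfies
$$\sum_jD_j\le qf/2.\tag{B.3}$$

Every integer $a>qs_j/2$ satisfies $a\log(1/q)\ge\frac12\log s$. For $q\le s^{-1/2}$, this follows from $a\ge1$. For larger $q$, it follows from $a\ge\sqrt s/2$ and $\log(1/q)\ge0.01$, since $s$ is large. Hence $q^{wa/2}\le1/p$. Also, $2sq^{w/4}\le1/2$ for large $p$. Therefore
$$\mathbb E\,q^{-wD_j/4}\le1+\sum_{a>qs_j/2}(2s)^aq^{3wa/4}\le1+\frac1p.$$
By independence and Markov's inequality, (B.3) fails for a given $Y$ with probability at most $e\,q^{wqf/8}$. There are at most $(e/q)^i$ sets $Y$ with $qf=i$. The total failure probability is at most
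$$e\sum_{i\ge1}\big(e\cdot0.99^{\,w/8-1}\big)^i=o(1).$$

Now set all switches outside the second layer to the identity. Suppose that $k_j$ inputs of $X$ enter the $j$th second-layer switch. That switch can send at least
$$\min\{k_j,\,s_j-a_j\}\ge k_j\Big(1-\frac{a_j}{s_j}\Big)\ge k_j-\frac{qk_j}2-D_j$$
of them to $\Gamma(Y)$. Since $\sum_jk_j=f$, inequality (B.3) shows that the total is at least $f-qf=|Y|$.

Both claims hold together with positive probability, and then the network is good. ∎

### B.6. Proof of Lemma 5.4

Take an optimal matrix $T\in\mathbb R^{(p-f)\times p}$ for the parameters $(p-f,f)$. Write its code as $\ker H$, where $H\in\mathbb R^{f\times p}$ has orthonormal rows. Any $f$ columns of $H$ are independent.

The symmetric form $\Phi=T^\top T-I$ vanishes on $\ker H$. Expanding $(I-H^\top H)\Phi(I-H^\top H)=0$ gives
$$\Phi=H^\top L+L^\top H,\qquad L=H\Phi-\tfrac12H\Phi H^\top H.$$
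For $c>0$, put
$$G_0=\begin{bmatrix}T\\cH-L/(2c)\end{bmatrix},\qquad G'=cH+\frac L{2c}.$$
Then $G_0$ is square and $G_0^\top G_0=I+G'^\top G'$. For large $c$, any $f$ columns of $G'$ are independent.

Given $k\le f$ columns and $k$ row indices, some rotation maps the span of those columns onto the corresponding coordinate subspace. By genericity, there is a $U\in SO(f)$ for which every square submatrix of $G=UG'$ is nonsingular. This $G$ defines an MDS code and satisfies (2.2). Finally, $\operatorname{nnz}(G_0)\le\operatorname{nnz}(T)+fp$. ∎
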